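# Summarizing Networks of Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of automated market makers (AMMs) behaves as a single AMM. This paper asks how much information is needed to describe that AMM when the network may be arbitrarily large. Pools are fee-free, smooth and strictly convex, and trades are routed optimally.

A bounded number of real parameters, varying continuously with the state, describes every network with two tradable assets built from a given set of formulas if and only if each formula is equivalent to a network of two-asset constant-product pools. A chain of $k$ identical two-asset pools needs $k$ parameters, unless its curve is a translate of $xy=c$ or $(e^{\lambda x}-1)(e^{\lambda y}-1)=c$, when two suffice.

Approximate descriptions show a gap. With $n$ tradable assets and prices in a fixed range, relative precision $\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ bits for constant-product networks. Allowing any twice-differentiable formula not equivalent to such a network raises the worst-case cost to $\Omega(\log^n(1/\varepsilon))$. This bound is tight: $O(\log^n(1/\varepsilon))$ bits suffice for every network of Balancer pools, LMSR pools, and two-asset Curve pools of fixed amplification.

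## 1 Introduction

An *automated market maker* (AMM) holds reserves of several assets and accepts any trade that keeps those reserves on a fixed surface. A trade often passes through many AMMs, and through intermediate assets that the trader never sees.

Consider a constant-product pool with reserves $(a,b)$. In return for $t$ units of the first asset it pays $F(t)=bt/(a+t)$ units of the second, so
$$\frac1{F(t)}=\frac ab\cdot\frac1t+\frac1b .$$
The pool acts on reciprocals by an affine map, and affine maps compose. A chain of a thousand such pools is therefore described by two numbers.

Engel and Herlihy [8] asked when a composition of AMMs can be treated as a black box, and which pricing formulas behave well under composition. They answered with a class of AMMs that is closed under their composition operators. That class is infinite-dimensional, so the black box may be as complicated as the network inside it. Which formulas keep the box small? If it cannot be kept small exactly, can it be kept small approximately?

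We study these questions for fee-free, smooth, strictly convex AMMs under optimal routing. An exact description is a list of real numbers that varies continuously with the state. An approximate description is an arbitrary bit string. There are four results.

- **Chains (Theorem 1).** A chain of $k$ identical two-asset pools needs either at most two parameters or all $k$. Two suffice for exactly one family of curves, which contains the constant product and the logarithmic market scoring rule (LMSR).
- **Networks (Theorem 2).** If every formula is equivalent to a network of two-asset constant-product pools, then $\binom{n+1}2$ parameters describe any network with $n$ tradable assets. Otherwise the worst-case number grows linearly with the network, already for $n=2$. Even $xyz=c$ falls in the second case.
- **A gap (Theorem 3).** Any twice-differentiable formula in the second case yields networks that need $\Omega(\log^n(1/\varepsilon))$ bits for precision $\varepsilon$ on a fixed price range. Constant-product networks need $\Theta(\log(1/\varepsilon))$.
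- **A matching upper bound (Theorem 4).** For formulas that uniformly satisfy an analytic condition we call tameness, $O(\log^n(1/\varepsilon))$ bits suffice, whatever the network's size or topology. This covers all Balancer and LMSR pools, together with any finite set of two-asset Curve formulas.

Section 2 gives the model and Section 3 the definitions. Section 4 treats chains and Section 5 general networks. Sections 6 and 7 prove the two approximation bounds. Section 8 discusses related work, and Section 9 concludes.

## 2 Model

Vector inequalities, squares and logarithms are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

### 2.1 AMMs and Value Functions

We identify an AMM with its upper contour set. An *AMM* on $n\ge2$ assets is a nonempty set $A\subset\mathbb R^n$ that is

- closed, bounded below, and upward closed;
- strictly convex; and
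- smooth, meaning that each boundary point has exactly one supporting hyperplane.

These are the geometric requirements of [8], except that second derivatives are not required. We call $A$ *twice-differentiable* if each coordinate on its boundary is a twice-differentiable function of the others.

The *states* of $A$ are its boundary points. The inward normal at a state is strictly positive, because a zero coordinate would put a ray in the boundary. Each price vector $p>0$ has a unique *stable point* $x(p)$, which minimizes $p\cdot x$ over $A$. The stable point map is a homeomorphism from prices, taken up to scale, to states [8].

The *value function* $V_A(p)=p\cdot x(p)$ is concave and homogeneous of degree one. It satisfies $\nabla V_A(p)=x(p)$, and it determines $A$. For example, the constant-product pool $xy=L^2$ has value function $2L\sqrt{p_1p_2}$.

After a translation, the states of a two-asset AMM form the graph of a decreasing, strictly convex, continuously differentiable bijection $f:(0,\infty)\to(0,\infty)$. We call $f$ its *curve*.

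### 2.2 Networks

Let $\mathcal F$ be a nonempty set of AMMs, the available *formulas*. A *pool* is a scaled copy $cA$ of some $A\in\mathcal F$, with $c>0$, whose coordinates are assigned to distinct assets. A *network over $\mathcal F$* is a finite collection of pools $A_e$ that is connected through shared assets. Some $n\ge 2$ of its assets are *visible*, and the rest are *hidden*. A state of the network is a state of each pool.

Let $K=\sum_eA_e$ be the Minkowski sum, with each pool padded by zeros. Hidden assets may move between pools, but their totals $r$ are conserved. The *composite* is
$$K_r=\{x\in\mathbb R^n:(x,r)\in K\},$$
considered only when it is nonempty. In a state with visible totals $x$ and hidden totals $r$, the network offers the *trade set* $K_r-x$.

This definition includes the projection and single-hidden-asset sequential operators of [8]. It also includes parallel composition with the best split, where arbitrage between the pools is allowed.

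**Lemma 1.** *The sets $K$ and $K_r$ are AMMs, $V_K=\sum_eV_{A_e}$, and*
$$V_{K_r}(p)=\max_{q>0}\,\bigl(V_K(p,q)-q\cdot r\bigr).\tag{1}$$
*The maximizer is the unique $q$ for which the stable point of $K$ at $(p,q)$ has hidden part $r$. Its visible part is the stable point of $K_r$ at $p$.*

*Proof.* The set $K$ is convex and upward closed. It is closed and bounded below because its summands are. Let $x=\sum_e x_e$ be a boundary point with inward normal $p\neq0$. Each $x_e$ minimizes $p$ over $A_e$. So the restriction of $p$ to a pool is either zero or a positive normal at $x_e$. By connectivity, $p>0$, $p$ is unique up to scale, and $x$ is its only minimizer in $K$. Thus $K$ is an AMM, and stable points and values add.

A nonempty slice $K_r$ contains a segment, so by strict convexity it meets the interior of $K$. Its supporting hyperplanes are therefore the traces of those of $K$ [16, Corollary 23.8.1]. Hence $K_r$ is an AMM. If $x$ is its stable point at $p$, then $(x,r)$ is stable in $K$ at $(p,q)$ for exactly one $q$. The concave objective in (1) has zero gradient at this $q$ and nowhere else. ∎

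Two observations will be used freely. Translating a pool only shifts $r$ and translates the composite. Replacing a pool by a network whose composite is that pool, using fresh hidden assets, leaves the overall composite unchanged.

## 3 Definitions

### 3.1 Summaries and Sketches

A *$d$-summary* of a network is a continuous map from its states to $\mathbb R^d$ such that states with the same image offer the same trade set. The map may be tailored to the network, and no condition is placed on decoding.

For approximate descriptions we drop continuity and count bits. Let $\mathcal V_n(\mathcal F)$ consist of the value functions of all translates, contained in $\mathbb R^n_{\ge0}$, of $n$-asset composites over $\mathcal F$. This set is closed under positive multiples and sums. Fix the price range $B=[1/2,2]^n$.

The *sketch size* $b_n(\mathcal F,\varepsilon)$ is the base-two logarithm of the least number of closed $\varepsilon$-balls, in the supremum norm on $B$, that cover
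$$\{V\in\mathcal V_n(\mathcal F):V(\mathbf 1)\le1\}.$$
It is the number of bits needed to report a network's value at every price in $B$, with error $\varepsilon$ times its capital $V(\mathbf 1)$. Since translates are included, reserves that no trader can reach do not count as capital. Asymptotic bounds are for $\varepsilon\to0$, with $n$ and $\mathcal F$ fixed.

### 3.2 Two Special Families

For $\lambda>0$ put $[x]_\lambda=(e^{\lambda x}-1)/\lambda$, and put $[x]_0=x$. A *$\lambda$-hyperbola* is a two-asset AMM whose curve is
$$[x]_\lambda\,[y]_\lambda=c,\qquad c>0 .$$
For $\lambda=0$ this is the constant product. For $c=\lambda^{-2}$ it is the LMSR curve $e^{-\lambda x}+e^{-\lambda y}=1$. Each of these curves is strictly convex, since $1/|f'(x)|=e^{-\lambda x}[x]_\lambda(\lambda+[x]_\lambda/c)$ is strictly increasing.

For any AMM $A$, write $W_A(s)=V_A(s^2)$. Call $A$ *quadratic* if $W_A$ is a quadratic form.

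**Lemma 2.** *Every composite of quadratic AMMs is quadratic. An AMM is quadratic if and only if it is a translate of a composite of two-asset constant-product pools.*

*Proof.* Put $p=s^2$ and $q=u^2$ in (1). If all pools are quadratic, the objective is a quadratic form in $(s,u)$. It has a unique maximizer $u$ in the open orthant, so its $u$-block is negative definite. The maximum is then the quadratic form in $s$ given by the Schur complement. Constant-product pools are quadratic, and translation only changes the diagonal of the form.

Conversely, let $W_A(s)=\sum_{i,j}L_{ij}s_is_j$ with $L$ symmetric. Concavity of $V_A$ in $p_i$ gives $\sum_{j\ne i}L_{ij}s_j\ge0$ for all $s>0$. So the off-diagonal entries are nonnegative. The positive ones form a connected graph, since otherwise two non-proportional price vectors would share a stable point. Thus $A$ is the sum of the pools $x_ix_j=L_{ij}^2$ on the edges of this graph, translated by the diagonal of $L$. ∎

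## 4 Sequential Composition

Fix a curve $f$. In state $(a,f(a))$, the pool's *swap function* is $F_a(t)=f(a)-f(a+t)$. In a *chain* of $k$ copies, each pool's output is the next pool's input, and only the two end assets are visible. In state $a=(a_1,\dots,a_k)$, an input $t\ge0$ produces the flows
$$t_0=t,\qquad t_j=F_{a_j}(t_{j-1}).$$
The trade set determines the output $H_a(t)=t_k$.

### 4.1 Prices and Parameters

Let $P_j(t)=1/t_j'(t)$, the marginal price of the $j$th asset in units of the input. Call the state *free* if $P_0,\dots,P_k$ are linearly independent functions on $[0,\infty)$.

**Lemma 3.** *A chain of length $k$ with a free state has no $d$-summary with $d<k$.*

*Proof.* The chain rule gives
$$\frac{\partial H_a}{\partial a_j}=\frac{t_k'}{t_j'}\Bigl(\frac{t_j'}{t_{j-1}'}+f'(a_j)\Bigr)=t_k'\,\bigl(P_{j-1}+f'(a_j)P_j\bigr).$$
At a free state these $k$ functions of $t$ are independent. So there are $k$ inputs at which their values form a nonsingular matrix. By the inverse function theorem, $a\mapsto H_a$ is injective near that state. A $d$-summary is then a continuous injection of an open subset of $\mathbb R^k$ into $\mathbb R^d$. Invariance of domain gives $d\ge k$. ∎

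### 4.2 Dependent Prices Form a Lie Algebra

In this subsection, suppose that some chain has no free state, and let $k$ be the least such length. Strict convexity gives $k\ge2$. Define the two exchange rates
$$\psi_X(x)=1/|f'(x)|,\qquad \psi_Y(y)=|f'(f^{-1}(y))|.$$

**Lemma 4.** *The curve $f$ is real-analytic.*

*Proof.* Take a free state of length $k-1$. Its price functions are independent on some interval $[0,T]$. Put in front of this chain a pool in a state with $f(a)=y>T$. Multiply the prices of the longer chain by $t_1'$, and view them as functions of $t_1\in[0,T]$. They become $\psi_Y(y-t_1)$ together with the old prices. They are dependent, so $\psi_Y(y-\cdot)$ lies in the span of the old prices.

Hence the functions $\psi_Y(y-\cdot)$ on $[0,T]$, for $y>T$, span a finite-dimensional space $U$. For smooth $\phi$ with compact support in $(T,\infty)$, put
$$g_\phi(t)=\int\phi(y)\,\psi_Y(y-t)\,dy .$$
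These functions form a dense subspace of $U$, and therefore all of $U$. They are smooth, and $g_\phi'=g_{\phi'}$. So differentiation maps $U$ to itself. By the Cayley–Hamilton theorem, the members of $U$ solve a linear differential equation with constant coefficients. Thus $\psi_Y$ is analytic. So is $f$, because $f'=-\psi_Y\circ f$. ∎

**Lemma 5.** *There is a $k$-dimensional space $E$ of analytic germs at $t=0$ with the following properties.*

1. *It contains $1$, $\psi_X(x+t)$ and $\psi_Y(y-t)$ for all $x,y>0$.*
2. *It is closed under differentiation.*
3. *It is closed under the bracket $[w_1,w_2]=w_1w_2'-w_1'w_2$.*

*Proof.* Each flow $t_j$ is an analytic coordinate near $t=0$. Consider the vector fields $\xi_j=\partial/\partial t_j=P_j\,\partial/\partial t$. In a given coordinate we identify a field with its coefficient. The bracket above is the Lie bracket, which does not depend on the coordinate.

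For a state $b$ of length $k-1$, let $\mathrm{In}(b)$ be the span of $\xi_0,\dots,\xi_{k-1}$ written in the input coordinate. Let $\mathrm{Out}(b)$ be the same span written in the output coordinate. Almost every $b$ is free, because an evaluation determinant that witnesses one free state is a nonzero analytic function of $b$.

Consider a chain of length $2k-2$ in state $(b,b')$. For almost every such state, every block of $k-1$ consecutive pools is free. Then any $k$ consecutive fields are independent, while any $k+1$ consecutive fields are dependent. So all runs of $k$ consecutive fields have the same span $\mathfrak g$. In the middle coordinate, this says
$$\mathrm{Out}(b)=\mathrm{In}(b').$$
By Fubini's theorem, there is one $k$-dimensional space $E$ with $\mathrm{In}(b)=\mathrm{Out}(b)=E$ for almost every $b$.

Taylor coefficients vary continuously with $b$, and a finite-dimensional space of power series is closed under coefficientwise limits. So $\mathrm{In}(b)$ and $\mathrm{Out}(b)$ lie in $E$ for every $b$, and equal $E$ when $b$ is free. The first contains $P_0=1$ and $P_1=\psi_X(b_1+t)$. The second contains $\xi_{k-2}$, whose coefficient is $\psi_Y(f(b_{k-1})-t)$. This proves (1).

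Let $b$ be free. A trade of size $\tau>0$ moves the chain to a state whose prices are $P_j(\tau+\cdot)$, so these germs lie in $E$. Taking difference quotients gives $P_j'\in E$. This proves (2).

Finally, take $(b,b')$ with all blocks free. For $0\le j\le k-1$, the space $\mathfrak g$ written in the coordinate $t_j$ is $E$, and $\xi_j$ has coefficient $1$. By (2), $[\xi_j,\mathfrak g]\subseteq\mathfrak g$. These fields span $\mathfrak g$, which proves (3). ∎

**Lemma 6.** *The curve $f$ is a $\lambda$-hyperbola for some $\lambda\ge0$.*

*Proof.* By Lemma 5, $E$ is the full solution space of a constant-coefficient equation of order $k$. So the orders of vanishing at $0$ of its nonzero members are exactly $0,\dots,k-1$. The bracket of members of orders $k-2$ and $k-1$ has order $2k-4$. Thus $2k-4\le k-1$, and $k\le3$.

We claim that all members of $E$ satisfy $w'''=\kappa w'$ for one real $\kappa$. Recall that $1\in E$. If $k=2$, the equation is $w''=\nu w'$, and we take $\kappa=\nu^2$. If $k=3$, it is $w'''=\nu w''+\kappa w'$, which has solutions
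$$w_1=t+O(t^3),\qquad w_2=t^2/2+\nu t^3/6+O(t^4).$$
Their bracket is $t^2/2+\nu t^3/3+O(t^4)$. It is a solution with the same initial data as $w_2$, so $\nu=0$. This proves the claim.

Hence $\psi_X$ and $\psi_Y$ both satisfy $w'''=\kappa w'$ on $(0,\infty)$. Moreover, $\psi_Y>0$, $\psi_Y(0+)=0$, and
$$f^{-1}(y)=\int_y^\infty\frac{dy'}{\psi_Y(y')}<\infty .$$
So $\psi_Y$ is unbounded, which forces $\kappa=\lambda^2$ for some $\lambda\ge0$.

Put $u=[y]_\lambda$. The solutions that vanish at $0$ have the form $\psi_Y=e^{-\lambda y}(\mu u+\beta u^2)$, so
$$x=f^{-1}(y)=\int_u^\infty\frac{dv}{\mu v+\beta v^2}.$$
Positivity and convergence give $\mu\ge0$ and $\beta>0$. Integration yields $[x]_\mu[y]_\lambda=1/\beta$. Differentiating this relation gives
$$\psi_X(x)=e^{-\mu x}\bigl(\lambda[x]_\mu+\beta[x]_\mu^2\bigr),$$
so $\psi_X'''=\mu^2\psi_X'$. Since $\psi_X$ is not constant, $\mu=\lambda$. ∎

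### 4.3 Two Parameters or All of Them

**Theorem 1.** *For each $\lambda\ge0$, every chain of $\lambda$-hyperbolas has a $2$-summary. If a two-asset AMM is not a $\lambda$-hyperbola for any $\lambda$, then for every $k$ the smallest summary of a chain of $k$ copies has dimension $k$.*

*Proof.* The second claim follows from Lemmas 3 and 6, since the state itself is a $k$-summary.

For the first, omit the subscript $\lambda$ and note that
$$[a+t]=[a]+e^{\lambda a}[t],\qquad [b-y]=\frac{[b]-[y]}{1+\lambda[y]} .$$
Together with $[f(x)]=c/[x]$, these identities make $[F_a(t)]$ a Möbius function of $[t]$ that fixes $0$. The same is then true for a chain, so $1/[H_a(t)]=\alpha/[t]+\beta$ for some $\alpha,\beta$. The pair $(H_a(1),H_a(2))$ therefore determines $H_a$. It also determines the trade set, whose boundary is obtained by continuing $H_a$ analytically to negative inputs until it diverges. ∎

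For example, chains of Balancer pools $x^wy^{1-w}=c$ with a fixed $w\ne1/2$ cannot be compressed at all, because $\lambda$-hyperbolas are symmetric.

## 5 General Networks

### 5.1 Tethering

We use deep constant-product pools to control the prices that another AMM sees. Let $A$ be an $m$-asset AMM, translated into the nonnegative orthant, and write $W=W_A$. Fix a state of $A$, and let $M_0$ be its largest coordinate. Then $0\le W(u)\le M_0\|u\|^2$.

Let $\Lambda$ be an $m\times n$ matrix with positive entries, and let $M>M_0$. The *tethered network* places $A$ on $m$ hidden assets, each with total $M$. It joins hidden asset $h$ to visible asset $i$ by the pool $xy=(M\Lambda_{hi})^2$. The composite is nonempty, since these pools can hold any positive amounts of the hidden assets. Let $T_{M,\Lambda}$ be its value function.

**Lemma 7.** *As $M\to\infty$,*
$$T_{M,\Lambda}(s^2)=M\|\Lambda s\|^2+W(\Lambda s)+O(1/M),$$
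*uniformly for $\Lambda s$ in any compact subset of the open orthant.*

*Proof.* Put $a=\Lambda s$. By (1),
$$\begin{aligned}T_{M,\Lambda}(s^2)&=\max_{u>0}\bigl(W(u)+2M\,u\cdot a-M\|u\|^2\bigr)\\&=M\|a\|^2+\max_{u>0}\bigl(W(u)-M\|u-a\|^2\bigr).\end{aligned}\tag{2}$$
The last maximum is at least $W(a)$. The function $W$ is continuously differentiable and grows at most quadratically. So for some $C$ that depends only on $A$ and the compact set,
$$W(u)\le W(a)+C\|u-a\|+C\|u-a\|^2 .$$
For $M>C$, the maximum is therefore at most $W(a)+C^2/(4(M-C))$. ∎

**Lemma 8.** *If $A$ is not quadratic, there are a vector $v$ and a smooth probability density $\phi$, compactly supported in the open orthant, such that*
$$w(t)=\int W(y+tv)\,\phi(y)\,dy$$
*has $w'''(0)\ne0$. In particular, on some segment $W$ is not a polynomial of degree at most two.*

*Proof.* Each such $w$ is smooth near $0$. If $w'''(0)$ always vanished, all third distributional derivatives of $W$ would vanish. Then $W$ would be a polynomial of degree at most two, and by homogeneity a quadratic form. ∎

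### 5.2 Which Formulas Have Bounded Summaries

**Theorem 2.** *Let $\mathcal F$ be a nonempty set of AMMs.*

1. *If every member is quadratic, every network over $\mathcal F$ with $n$ visible assets has an $\binom{n+1}2$-summary.*
2. *Otherwise there is a constant $C$ such that, for every $k$, some network over $\mathcal F$ with $Ck$ pools and two visible assets has no summary of dimension less than $k$.*

*Proof.* For (1), take the Schur complement in the proof of Lemma 2 and subtract the visible totals from its diagonal. This symmetric matrix varies continuously with the state. It gives the value function of the trade set, so it is a summary.

For (2), we first show that some two-asset composite over $\mathcal F$ is not a $\lambda$-hyperbola. Suppose instead that each is one, with $\lambda$ allowed to vary.

A $\lambda$-hyperbola $f$ satisfies $f^{-1}=f$ and $-\log f(x)/x\to\lambda$ as $x\to\infty$. So it approaches both asymptotes at exponential rate $\lambda$. Let $f$ be the curve of a composite, with parameter $\lambda$. Doubling every pool gives a composite $f_2$ with parameter $\lambda/2$. Following $f$ by $f_2$ gives a composite with boundary $g(x)=f_2(r-f(x))$. As $x,y\to\infty$,
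$$g(x)-g(\infty)\sim|f_2'(r)|\,f(x),\qquad g^{-1}(y)-g^{-1}(\infty)\sim|f'(r)|\,f_2(y).$$
Thus $g$ approaches its asymptotes at rates $\lambda$ and $\lambda/2$. These rates must agree, so $\lambda=0$.

Every two-asset composite is therefore a translated constant-product pool. At least one exists, obtained by hiding all but two assets of a formula. By scaling, every constant-product pool is a composite up to translation.

Now tether a non-quadratic $A\in\mathcal F$ with $n=2$. Up to translation, the result is a two-asset composite over $\mathcal F$, so $T_{M,\Lambda}(s^2)$ is a quadratic form in $s$. By Lemma 7, $W_A(\Lambda s)$ is a pointwise limit of quadratic forms, and hence is one. The two columns of $\Lambda$ are arbitrary positive vectors. So $W_A$ has degree at most two on every segment, contradicting Lemma 8.

Hence some network $N$, with $C$ pools and hidden totals $r$, has a two-asset composite $K_r$ that is not a $\lambda$-hyperbola. For each state $x$ of $K_r$, the point $(x,r)$ is the sum of the pools' stable points at its normal vector. These pool states vary continuously with $x$. A summary of a chain of $k$ copies of $N$ thus yields a summary of a chain of $k$ copies of $K_r$. Theorem 1 completes the proof. ∎

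The pool $xyz=1$ has $W=3(s_1s_2s_3)^{2/3}$, so it falls under case (2). So does LMSR, although chains of two-asset LMSR pools of equal size have $2$-summaries.

## 6 A Lower Bound for Sketches

Tethering needs constant-product pools. Long chains of any twice-differentiable formula supply them in the limit. Let $\overline{\mathcal V}_n$ be the uniform closure of $\mathcal V_n(\mathcal F)$ on $B$. It is a closed convex cone.

**Lemma 9.** *If $A\in\mathcal F$ is twice-differentiable, then its tethered value functions $T_{M,\Lambda}$ lie in $\overline{\mathcal V}_n$.*

*Proof.* Hiding all but two assets of $A$ gives a twice-differentiable curve $f$. Choose $a$ with $f''(a)>0$. Follow a pool in this state by a second copy in the same state, used in the opposite direction. The pair has the same swap function $F$ in both directions. It is bounded, increasing and strictly concave on $[0,\infty)$, and
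$$F(t)=t-ct^2+o(t^2),\qquad c=f''(a)/|f'(a)|>0 .$$

So $\chi(t)=1/F(t)-1/t$ is bounded on $(0,\infty)$ and tends to $c$ at $0$. Also, the iterates $F^{\circ j}$ tend to $0$ uniformly. A chain of $k$ such pairs, each scaled by $k$, has swap function $G_k(t)=kF^{\circ k}(t/k)$ in both directions. Uniformly in $t>0$,
$$\frac1{G_k(t)}=\frac1t+\frac1k\sum_{j<k}\chi\bigl(F^{\circ j}(t/k)\bigr)=\frac1t+c+o(1).$$
Thus $G_k$ converges uniformly to $t/(1+ct)$, the swap function of $xy=c^{-2}$ at its symmetric state.

Translate these composites so that the axes are their asymptotes, and scale them by $c$. For any $\delta>0$, we obtain a value function within $\delta(p_1+p_2)$ of $2\sqrt{p_1p_2}$ at all prices.

Use scaled copies of this approximation in the tethered network. For fixed $M$ and $\Lambda$, the objective in (2) changes by $O(\delta(1+\|u\|^2))$, uniformly for $s^2\in B$. Since $M>M_0$, the maximizers stay bounded as $\delta\to0$. So the maxima converge uniformly to $T_{M,\Lambda}$. ∎

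**Theorem 3.** *Let $n\ge2$. If every member of $\mathcal F$ is quadratic, then $b_n(\mathcal F,\varepsilon)=\Theta(\log(1/\varepsilon))$. If some member is twice-differentiable and not quadratic, then $b_n(\mathcal F,\varepsilon)=\Omega(\log^n(1/\varepsilon))$.*

*Proof.* In the first case, each value function to be covered is a quadratic form in $s$ whose coefficients are nonnegative and sum to at most one. This gives the upper bound. The multiples of one value function give the lower bound.

In the second case, let $A$ be such a member, and take $v,\phi,w$ from Lemma 8. Write $w(t)=w_0+w_1t+w_2t^2+w_3t^3+O(t^4)$, where $w_3\ne0$. We encode a polynomial in a parallel composition of tethered networks.

*The encoding.* Let $Q=[\frac1{8n},\frac1{4n}]^{n-1}$. For $\gamma\in Q$, put
$$\ell_\gamma(s)=\sum_{j<n}\gamma_js_j+\Bigl(1-\sum_{j<n}\gamma_j\Bigr)s_n .$$
For $y$ in the support of $\phi$ and small $\eta>0$, define a matrix by
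$$\Lambda_{\gamma,y}\,s=\ell_\gamma(s)\,y+\eta s_nv .$$
Its entries are positive, and for $s^2\in B$ these vectors lie in a fixed compact subset of the open orthant. Set $M=\eta^{-4}$. For a polynomial $R$ with $|R|\le1$ on $Q$, let
$$V_R=\frac1{C_0M}\int_Q\int\bigl(1+R(\gamma)\bigr)\,T_{M,\Lambda_{\gamma,y}}\,\phi(y)\,dy\,d\gamma .$$
By (2), the integrand varies continuously with $(\gamma,y)$. So Lemma 9 and approximation by Riemann sums give $V_R\in\overline{\mathcal V}_n$. By Lemma 7, a constant $C_0$ independent of $\eta$ and $R$ ensures $V_R(\mathbf 1)<1$. Every finite cover counted by $b_n$ must therefore cover $V_R$.

For $\tau\in Q$, take $s=(\mathbf 1-\tau,1)$. Then $s^2\in B$ and $\ell=\ell_\gamma(s)=1-\gamma\cdot\tau$. By homogeneity,
$$\int W(\Lambda_{\gamma,y}s)\,\phi(y)\,dy=\ell^2\,w(\eta/\ell)=w_0\ell^2+w_1\eta\ell+w_2\eta^2+\frac{w_3\eta^3}{\ell}+O(\eta^4).$$
Let $S=R_1-R_2$, and let $\|\cdot\|_2$ be the norm of $L^2(Q)$. Lemma 7 gives
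$$C_0M\,(V_{R_1}-V_{R_2})(s^2)=g(\tau)+w_3\eta^3\int_Q\frac{S(\gamma)}{1-\gamma\cdot\tau}\,d\gamma+O(\eta^4\|S\|_2),\tag{3}$$
where $g$ is a polynomial of degree at most two.

*Separation.* Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ that are orthogonal in $L^2(Q)$ to all polynomials of degree at most two. Its dimension is $N=\Theta(d^{n-1})$. Expansion in Legendre polynomials shows that there is $D=D(n)\ge2$ such that every $S=\sum_\alpha S_\alpha\gamma^\alpha\in\mathcal P_d$ satisfies
$$\sup_Q|S|\le\sum_\alpha|S_\alpha|\le D^d\|S\|_2 .$$

Put $m_\alpha=\int_QS(\gamma)\gamma^\alpha d\gamma$. Since $\|S\|_2^2=\sum_\alpha S_\alpha m_\alpha$, some $|m_\alpha|$ is at least $D^{-d}\|S\|_2$. Expanding the kernel in a geometric series gives
$$\int_Q\int_Q\frac{S(\gamma)S(\tau)}{1-\gamma\cdot\tau}\,d\gamma\,d\tau=\sum_\alpha\frac{|\alpha|!}{\alpha!}\,m_\alpha^2\ \ge\ D^{-2d}\|S\|_2^2 .$$

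Let $R_1,R_2\in\mathcal P_d$ have norm at most $D^{-d}$. Multiply (3) by $S(\tau)$ and integrate over $Q$. The term $g$ drops out. As $Q$ has volume less than one, we obtain
$$C_0M\sup_B|V_{R_1}-V_{R_2}|\ \ge\ \bigl(|w_3|\eta^3D^{-2d}-O(\eta^4)\bigr)\|S\|_2 .$$
Choose $\eta=D^{-3d}$. For large $d$, this gives $\sup_B|V_{R_1}-V_{R_2}|\ge D^{-24d}\|S\|_2$.

*Counting.* By comparing volumes, the ball of radius $D^{-d}$ in $\mathcal P_d$ contains at least $D^{dN}$ points that are pairwise at least $D^{-2d}$ apart. Their value functions are pairwise at least $D^{-26d}$ apart. So $b_n(\mathcal F,\varepsilon)\ge dN$ whenever $2\varepsilon<D^{-26d}$. The largest such $d$ is $\Theta(\log(1/\varepsilon))$, and $dN=\Theta(d^n)$. ∎

## 7 An Upper Bound for Sketches

A short sketch exists if the composite is analytic with bounds that do not depend on the network. We obtain such bounds from a condition on complex prices that survives composition with no loss in its constants.

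### 7.1 Tame AMMs

In this section we write stable points as functions $x(z)$ of log-prices $z=\log p$. Let $\Omega_\theta$ be the set of complex vectors with $|\operatorname{Im}(z_j-z_k)|<\theta$ for all $j,k$.

Let $0<\theta\le1$ and $0<\sigma<\pi/\theta$. An AMM is *$(\theta,\sigma)$-tame* if, after some translation, each $x_i$ extends to a nowhere-zero holomorphic function on $\Omega_\theta$ with
$$\sigma\min_j\operatorname{Im}(z_j-z_i)\ \le\ \operatorname{Arg}x_i(z)\ \le\ \sigma\max_j\operatorname{Im}(z_j-z_i).\tag{4}$$
These bounds define a convex sector, of opening less than $\pi$, that contains the positive reals.

Tameness is unchanged by scaling. It is preserved by increasing $\sigma$ and decreasing $\theta$, provided $\sigma\theta<\pi$. So finitely many pairs of constants can be replaced by one.

**Lemma 10.** *All weighted pools $\prod_ix_i^{w_i}=1$ and all LMSR pools $\sum_ie^{-x_i}=1$, on any number of assets, are $(1,1)$-tame. A two-asset AMM whose curve is algebraic and real-analytic, with $f''>0$, is tame for some $(\theta,\sigma)$.*

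*Proof.* For a weighted pool, normalize the positive weights to sum to one. Then $x_i$ is a positive multiple of $\exp\sum_jw_j(z_j-z_i)$, and (4) follows.

For LMSR, put $\omega=\sum_{j\ne i}e^{z_j-z_i}$, which lies in the sector (4). Then
$$x_i=\log(1+\omega)=\int_0^1(t+1/\omega)^{-1}\,dt .$$
The integrand has argument between $0$ and $\operatorname{Arg}\omega$, so the integral is a nonzero point of the sector.

For an algebraic curve, $x_1$ is an algebraic, analytic function of $\rho=p_2/p_1$. It increases from $0$ to $\infty$ with positive derivative. Put $g(\zeta)=\log x_1$ at $\rho=e^\zeta$. The convergent Puiseux expansions of $x_1$ at $\rho=0$ and $\rho=\infty$ have positive leading exponents. So $g'$ extends holomorphically to the regions where $|\operatorname{Re}\zeta|$ is large, and tends to positive constants as $\operatorname{Re}\zeta\to\pm\infty$. On the remaining compact real interval, $g'$ is analytic and positive.

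Hence $0<\operatorname{Re}g'\le\sigma$ on some strip $|\operatorname{Im}\zeta|<\theta$, which we shrink until $\theta\le1$ and $\sigma\theta<\pi$. Integrating vertically shows that $\operatorname{Im}g(\zeta)$ lies between $0$ and $\sigma\operatorname{Im}\zeta$. This is (4) for $x_1$. The argument for $x_2$ is symmetric. ∎

The two-asset Curve formula [7] has the form $x+y-a/(xy)=b$ with $a>0$. The left side has a positive gradient and a negative definite Hessian, so $f''>0$ and the lemma applies.

### 7.2 Closure Under Composition

**Lemma 11.** *Every composite of $(\theta,\sigma)$-tame pools is $(\theta,\sigma)$-tame.*

*Proof.* Translate the pools so that (4) holds. Each coordinate $x_i$ of the stable point of $K$ is a sum of nonzero numbers in the sector (4), formed using all assets. So $K$ satisfies (4).

Write $z$ for the visible log-prices and $\zeta$ for the hidden ones. For each hidden asset $h$, define the price adjustment
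$$\Phi_h(z,\zeta)=\zeta_h+\frac1\sigma\operatorname{Log}\frac{x_h(z,\zeta)}{r_h}.$$
By (4), $\operatorname{Im}\Phi_h$ lies between the least and greatest imaginary parts of the coordinates of $(z,\zeta)$. Start from $\zeta^0=z_1\mathbf 1$ and iterate $\zeta^{k+1}=\Phi(z,\zeta^k)$. By induction, each $\zeta^k$ is holomorphic in $z\in\Omega_\theta$, and
$$\min_j\operatorname{Im}z_j\le\operatorname{Im}\zeta^k_h\le\max_j\operatorname{Im}z_j .\tag{5}$$

We show that the iteration converges for real $z$. At real points, $\Phi$ is nondecreasing in every argument. Indeed, giving one argument a small positive imaginary part makes $\operatorname{Im}\Phi_h\ge0$, so that partial derivative is nonnegative. Also, adding a constant to all arguments adds that constant to $\Phi$.

By Lemma 1, $\Phi(z,\cdot)$ has a unique real fixed point $\zeta^*$. For $c\ge0$,
$$\zeta^*\le\Phi(z,\zeta^*+c\mathbf 1)\le\Phi(z+c\mathbf 1,\zeta^*+c\mathbf 1)=\zeta^*+c\mathbf 1 .$$
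So the orbit of $\zeta^*+c\mathbf 1$ decreases to a fixed point, which must be $\zeta^*$. Likewise, the orbit of $\zeta^*-c\mathbf 1$ increases to $\zeta^*$. Every real orbit is trapped between two such orbits, and so converges to $\zeta^*$.

The maps $\zeta^k$ have locally uniformly bounded imaginary parts, and their values at $z=0$ are bounded. They therefore form a normal family on $\Omega_\theta$. A subsequential limit is a holomorphic extension of $\zeta^*(z)$ that satisfies (5). The composite's stable point is $x_i(z,\zeta^*(z))$. It satisfies (4), because by (5) the hidden coordinates change neither the minimum nor the maximum. ∎

### 7.3 Sketching a Tame AMM

**Lemma 12.** *Let $A\subset\mathbb R^n_{\ge0}$ be $(\theta,\sigma)$-tame, with $V_A(\mathbf 1)\le1$. There is $C=C(n,\theta)\ge1$ such that, for all $a\in[-2,2]^n$ and all multi-indices $\alpha$,*
$$|\partial^\alpha x_i(a)|\le C^{k+1}k!,\qquad k=|\alpha| .$$

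*Proof.* For $z\in[-3,3]^n$ we have $0\le x_i(z)\le V_A(p)/p_i\le e^6$.

Take $v\in[0,1]^n$ with $v_i=0$. Let $g(t)=x_i(a+tv)=\sum_kg_kt^k$ for $|t|<\theta$. The coefficients are real. By (4), $\operatorname{Im}g\ge0$ on the upper half-disc, and this conclusion is unaffected by translating $A$. For $\rho<\theta$ and $k\ge1$,
$$g_k\rho^k=\frac2\pi\int_0^\pi\operatorname{Im}g(\rho e^{\mathrm i\varphi})\,\sin k\varphi\,d\varphi .$$
Since $|\sin k\varphi|\le k\sin\varphi$ on $[0,\pi]$, it follows that $|g_k|\le kg_1\theta^{1-k}$. At $t=\theta/8$,
$$e^6\ge g(t)-g(0)\ge g_1t\Bigl(1-\sum_{k\ge2}k\,8^{1-k}\Bigr)\ge g_1t/2 .$$
Hence $|g_k|\le16e^6k\,\theta^{-k}$.

Suppose $\alpha_i=0$ and $k\ge1$. The polarization identity writes $k!\,\partial^\alpha x_i$ as a signed sum of $2^k$ directional derivatives of order $k$. Their directions lie in $[0,k]^n$ and have $i$th coordinate zero. So
$$|\partial^\alpha x_i(a)|\le(2k)^k\cdot16e^6k\,\theta^{-k},$$
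which has the required form because $k^k\le e^kk!$. For general $\alpha$, use $\partial_ix_i=-\sum_{j\ne i}\partial_jx_i$, which holds because stable points depend only on price ratios. This costs a further factor of at most $n^k$. ∎

**Theorem 4.** *If all members of $\mathcal F$ are $(\theta,\sigma)$-tame for one pair $(\theta,\sigma)$, then $b_n(\mathcal F,\varepsilon)=O(\log^n(1/\varepsilon))$. The constant depends only on $n$ and $\theta$.*

*Proof.* Lemmas 11 and 12 apply to every value function that must be covered. To evaluate $x$ on $B$, we may set $z_n=0$ and let the other coordinates range over $[-2,2]^{n-1}$. Cover this cube by $O(1)$ cubes of half-side at most $1/(2nC)$.

On each small cube, the Taylor polynomial of $x_i$ of degree $d$ has error at most $C2^{-d}$. When the cube is rescaled to $[-1,1]^{n-1}$, this polynomial has $O(d^{n-1})$ coefficients, each of absolute value at most $C$. Rounding each to $O(d)$ bits adds a total error of at most $2^{-d}$.

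With $d=\Theta(\log(1/\varepsilon))$, these $O(d^n)$ bits determine both $x(p)$ and $V(p)=p\cdot x(p)$ to within $\varepsilon$ on $B$. ∎

**Corollary.** *Let $\mathcal F$ consist of weighted pools, LMSR pools, and finitely many two-asset Curve formulas. If $\mathcal F$ contains a formula other than the two-asset constant product, then $b_n(\mathcal F,\varepsilon)=\Theta(\log^n(1/\varepsilon))$ for every $n\ge2$.*

*Proof.* All these formulas are twice-differentiable, and by Lemma 10 they are tame with common constants. Only the two-asset constant product is quadratic. Apply Theorems 3 and 4. ∎

## 8 Related Work

Engel and Herlihy [8] posed the black-box question and introduced composition operators. Their later paper [9] studies loss and slippage under composition. They note that the curves $xy=c$ are not closed under sequential composition. Closure returns once translations are allowed, a fact that is folklore for chains. Describing composition through Minkowski sums, value functions and dual prices follows work on AMM geometry and routing [1, 2, 6], and Lemma 1 is standard in that setting. The Schur complement in Lemma 2 is the Kron reduction of circuit theory. The new content of Theorem 2 is its second part.

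Several papers characterize familiar formulas through axioms on a single pool. Schlegel, Kwaśnicki and Mamageishvili [18] derive constant-elasticity AMMs from independence and scale invariance, and Hanson's LMSR [10] from independence and translation invariance. Assmann and Degenbaev [3] characterize the weighted means used by Balancer [15]. Closer to our question, Huang, Wang and Wang [11] show that pooling two families of frontiers gives a one-parameter family only when the frontiers are dilations of one another. Our theorems assume no invariance or separability, and allow any number of parameters and hidden assets.

The proofs draw on classical ideas. Lemma 4 is an instance of Levi-Civita's functional equation [13]. The bound $k\le3$ in Lemma 6 is Lie's theorem on vector fields on the line [14], and the way a Lie algebra appears once dimension stops growing resembles accessibility arguments in control theory. Formula (2) is a Moreau envelope. Lemma 9 uses the usual reciprocal coordinate at a parabolic fixed point, and the kernel in (3) is the Drury–Arveson kernel. Continuing an implicit function by holomorphic iteration, as in Lemma 11, is familiar from free probability [4]. The coefficient bound in Lemma 12 is Rogosinski's [17].

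The rate $\log^n(1/\varepsilon)$ is the classical entropy of bounded analytic functions of $n-1$ variables [12]. Convex Lipschitz functions of $n-1$ variables need order $\varepsilon^{-(n-1)/2}$ bits [5], so Theorem 4 is much stronger than what convexity alone provides.

## 9 Conclusions

In this model, the demand that networks have bounded exact descriptions singles out the two-asset constant product and the networks built from it. The Balancer, LMSR and two-asset Curve formulas fail that test. Their networks nevertheless have short approximate descriptions, and no twice-differentiable formula that fails the test does asymptotically better.

The model excludes fees and range-restricted liquidity, both of which make stable points nonsmooth functions of price. We have not determined the sketch size for Curve pools with three or more assets, although the lower bound applies to them. Nor have we bounded the time needed to compute a sketch or to update it after a trade.
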